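\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\optlp}{\mathrm{OPT}_{\mathrm{LP}}}
\newcommand{\epack}{\eps_{\mathrm{pack}}}
\newcommand{\Id}{\mathrm{Id}}

\title{Reduction to Packings Is Complete, up to a Constant Factor in $\eps$,\\
for Differential Privacy on a Fixed Trust Graph and Finite Domain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In trust graph differential privacy (DP), each party must be protected against the coalition of all its non-neighbors. Ghazi, Kumar, Manurangsi and Wang prove lower bounds in this model by restricting a protocol to a packing of the graph, where it becomes a local DP protocol. Their algorithms pay instead for a fractional dominating set, which can be much larger. We prove a converse to their reduction. Take any mechanism with a public output and $n$ inputs from a domain of size $q$. If all its restrictions to packings can be implemented with $\eps$-local DP, then the mechanism itself can be implemented exactly with $q^{O(n)}\eps$-trust graph DP. If it depends only on the sum of inputs from $\{0,\dots,\Delta\}$, the factor improves to $O(n^3\Delta^2)$. We construct examples showing that an exponential and a polynomial factor, respectively, are necessary. Thus, for a fixed graph and domain, no lower bound can beat the reduction by more than a constant factor in $\eps$. This conclusion also holds in the robust model, with no slack in the number of compromised neighbors. Our protocols are interactive and information-theoretic, assume semi-honest parties, and need not run in polynomial time.
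\end{abstract}

\section{Introduction}

\emph{Differential privacy} (DP) \cite{DMNS06} limits how much the outcome of a computation may depend on any one user. What can be computed under this limit depends on who may see raw data. In the \emph{central} model a curator sees everything, and in the \emph{local} model \cite{KLNRS11} nobody sees another user's input. Ghazi, Kumar, Manurangsi and Wang \cite{GKMW25} introduced an intermediate model, \emph{Trust Graph DP} (TGDP). Here the users are the $n$ vertices of a graph $G$, and the joint view of the non-neighbors of a user must be DP in that user's input.

For summing integers from $\{0,\dots,\Delta\}$, they give a protocol with mean-squared error $O(\Delta^2\optlp/\eps^2)$, where $\optlp$ is the fractional domination number of $G$. For $\eps=O(1)$ they prove a lower bound of $\Omega(\Delta^2\rho(G))$. Here $\rho(G)$ is the largest size of a \emph{packing}, a set of users with disjoint closed neighborhoods. The two parameters can differ by a factor of $\Theta(\sqrt n)$.

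\paragraph{The Packing Reduction.}
Their lower bound rests on a reduction that applies to any task. Choose a packing, fix all inputs outside it, and let each member simulate its own neighborhood. The result is a local DP protocol. This reduction appears to discard a great deal, since it never examines two users who have a common friend. We ask how much it actually discards.

A \emph{mechanism} $M$ maps each input vector to a distribution of public outputs. Let $\eps_G(M)$ be the least privacy parameter with which a pure TGDP protocol can produce exactly these distributions. Let $\epack(M)$ be the best lower bound on $\eps_G(M)$ that the reduction can give, namely the largest local privacy cost of a restriction of $M$ to a packing.

\paragraph{Our Results.}
For every graph, every input domain of size $q\ge2$ and every mechanism, we prove (Theorem~\ref{thm:main}) that
\[
\epack(M)\;\le\;\eps_G(M)\;\le\;nq^{6n}\,\epack(M).
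\]
The factor does not depend on the mechanism, on its output space, or on the privacy level. If $M$ depends only on the sum of inputs from $\{0,\dots,\Delta\}$, the factor improves to $20n^3\Delta^2$ (Theorem~\ref{thm:sum}). Both factors have the right form. The gap can be $q^{\Omega(n)}$ in general, and $\Omega(n^{1/4})$ for mechanisms that depend on a sum of bits (Theorem~\ref{thm:gap}). For small $\eps$, Theorem~\ref{thm:main} also covers $(\eps,\delta)$-DP, with a statistical error proportional to $\delta$.

In the robust model of \cite{GKMW25}, some neighbors of each user may be compromised. The upper and lower bounds there were matched only after increasing the number of compromised neighbors. Our converse needs no such slack, although its factor grows with the number of possible compromised sets (Theorem~\ref{thm:robust}).

These theorems determine orders of magnitude as $\eps\to0$ on a fixed graph and domain. Every central $\eps$-DP mechanism can be reproduced exactly at privacy level $O(\eps^{1/\rho(G)})$, and the discrete Laplace mechanism for sums needs this much (Corollary~\ref{cor:central}). The optimal variance of an unbiased estimator of any nonconstant statistic is $\Theta(\eps^{-2k})$, for an integer $k$ defined by packings (Corollary~\ref{cor:variance}). Fractional domination plays no role in these exponents.

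Because our factors grow with $n$, the results are most informative when $\eps$ is small compared with the size of the graph. They do not close the gap in \cite{GKMW25} for the mean-squared error of sums at constant $\eps$.

\subsection{Technical Overview}

Decompose each output probability of $M$ into interaction terms, one for each set $T$ of users. Let $\rho(T)$ be the largest size of a packing inside $T$. The reduction forces the term of $T$ to have relative size $O(\eps^{\rho(T)})$. To reverse the reduction, we must therefore transmit a signal of strength about $\eps^{\rho(T)}$ that depends on \emph{all} inputs in $T$. Independent noise does not suffice, because it leads to the fractional domination number in the exponent. We use two ideas.

\medskip\noindent\emph{(i) Noise from a Random Packing:}
Before touching their inputs, the users sample a secret packing $I\subseteq T$ with probability proportional to $\lambda^{|I|}$, where $\lambda$ is of order $1/\eps$. Common friends can check that $I$ is a packing. Everyone in or adjacent to $I$ then adds uniform noise. If $v$ is within distance two of another member of $I$, then someone whom $v$ trusts adds noise. Otherwise $v$ belongs to $I$ with probability $1-O(\eps)$, even given everything its non-neighbors saw during sampling. So every user is protected. Yet nobody adds noise when $I$ is empty, and this has probability $\Omega(\eps^{\rho(T)})$.

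\medskip\noindent\emph{(ii) Assembling the Mechanism:}
We publicly choose one interaction term, estimate it without bias using (i), and perturb a fixed output distribution by the estimate. Removing the bias costs a factor of order $\eps^{-\rho(T)}$. The bound on the size of the term cancels this factor, so the perturbed probabilities are nonnegative once $\eps$ is scaled by a constant. For sums, a Taylor expansion of order $\rho(G)$ replaces the full decomposition and makes the constant polynomial.

\subsection{Related Work}

The closest work is \cite{GKMW25}. We take from it the two models, the reduction, and the technique of splitting inputs among neighbors, which builds on \cite{IKOS06}.

Exact trade-offs are known when there are no trust edges and each party holds one bit. Goyal et al.\ \cite{GMPS13} treat two-party AND and XOR, and Kairouz, Oh and Viswanath \cite{KOV14} show that randomized response is optimal for every function. Our necessary condition (Lemma~\ref{lem:necessary}) uses the product structure of transcripts in the same way as they do. The exponent of $\eps$ also matters in cryptography: a two-party protocol for XOR with advantage well above $\eps^2$ yields oblivious transfer \cite{HMSS19}. Our gap examples follow the inner-product lower bound of McGregor et al.\ \cite{MMPRTV10} and the matrix-norm method of communication complexity \cite{LS09}.

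When $\rho(G)=1$, no two of the relevant coalitions cover all users, and the general secure computation theorem of Hirt and Maurer \cite{HM00} applies. That theorem is unavailable once $\rho(G)\ge2$. For perfect privacy without an honest majority, Chor and Ishai \cite{CI01} showed that arguments which merge parties do not characterize what can be computed. Our main theorem is a positive counterpart for DP. The distribution in (i) is the classical hard-core model on the square of $G$. Rejection sampling from it is standard, as is the decomposition in (ii) \cite{Hoe48}.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the model and states the necessary condition. Section~\ref{sec:main} gives the protocols and the gap examples. Section~\ref{sec:robust} treats the robust model, Section~\ref{sec:apps} gives applications, and Section~\ref{sec:conc} lists open questions. Three lemmas are proved in Appendix~\ref{app:proofs}.

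\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E)$ have $n$ vertices. We write $N(v)$ for the neighbors of $v$ and put $N[v]=N(v)\cup\{v\}$. A set $U\subseteq V$ is a \emph{packing} if the sets $N[u]$, $u\in U$, are pairwise disjoint. For $T\subseteq V$, let $\rho(T)$ be the largest size of a packing of $G$ contained in $T$. Thus $\rho(G)=\rho(V)$.

Inputs lie in a finite set $\cX$ of size $q\ge2$, which we identify with $\Z_q$ when convenient. Outputs lie in a countable set $\cO$. For a mechanism $M$, the probability of output $o$ on input $x\in\cX^V$ is $M_o(x)$. The vector $(x_R,x'_{-R})$ agrees with $x$ on $R$ and with $x'$ elsewhere. We write $r_+=\max(r,0)$ and
\[
\theta=\theta(\eps)=\frac{e^\eps-1}{e^\eps+1}=\tanh(\eps/2)\le\frac{\eps}{2}.
\]

\subsection{Differential Privacy Definitions and Tools}

A protocol proceeds in rounds. Users have independent private coins, follow the protocol, and send finite strings by private channels or by broadcast. The broadcasts determine the output and the time at which the protocol halts, and it halts with probability one. Our protocols send private messages only along edges of $G$. Our lower bounds allow a private channel between every pair of users.

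The \emph{view} of a set of users consists of their inputs, the messages they send or receive, and all broadcasts. We include the broadcasts even when the set is empty. This convention matters only for a vertex adjacent to all others.

\begin{definition}[Trust Graph DP; \cite{GKMW25}]
A protocol is \emph{$(\eps,\delta,G)$-TGDP} if the following holds for every $v\in V$ and all inputs $x,x'$ that differ only at $v$. Every event $\mathcal E$ about the view of $V\setminus N[v]$ satisfies $\Pr[\mathcal E\mid x]\le e^\eps\Pr[\mathcal E\mid x']+\delta$.
\end{definition}

We omit $\delta$ when it is zero. On a graph without edges, this is interactive \emph{local DP} (LDP) \cite{BNO08}. A mechanism is \emph{centrally $\eps$-DP} if $M_o(x)\le e^\eps M_o(x')$ whenever $x$ and $x'$ differ in one coordinate.

A protocol \emph{implements} $M$ if its output has the distribution prescribed by $M$ on every input. A \emph{packing restriction} of $M$ is a mechanism on $\cX^U$, where $U$ is a nonempty packing, obtained by fixing the inputs outside $U$. Formally, $\eps_G(M)$ is the infimum of the $\eps>0$ for which an $(\eps,G)$-TGDP protocol implements $M$. Likewise, $\epack(M)$ is the infimum of the $\eps>0$ for which every packing restriction has an $\eps$-LDP implementation.

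For $F:\cX^V\to\R$, $T\subseteq V$ and $x,x'\in\cX^V$, define
\[
\partial_TF(x,x')=\sum_{R\subseteq T}(-1)^{|T\setminus R|}F(x_R,x'_{-R}),
\qquad
\sigma_TF(x,x')=\sum_{R\subseteq T}F(x_R,x'_{-R}).
\]
For $U\subseteq T$, grouping the terms by $S=R\setminus U$ gives
\begin{equation}\label{eq:split}
\partial_TF(x,x')=\sum_{S\subseteq T\setminus U}(-1)^{|T\setminus(U\cup S)|}\,\partial_UF\bigl(x,(x_S,x'_{-S})\bigr).
\end{equation}
The same identity without signs holds for $\sigma$. For uniformly random $x'$, put $F_T(x_T)=\E_{x'}\,\partial_TF(x,x')$. Inclusion--exclusion gives the \emph{Hoeffding decomposition} $F(x)=\sum_{T\subseteq V}F_T(x_T)$, in which $F_\emptyset$ is the mean of $F$.

Our protocols use the packing restrictions only through the following explicit inequalities.

\begin{definition}[Smoothness]\label{def:smooth}
A mechanism $M$ is \emph{$(\eps,\delta)$-smooth} if, for every nonempty packing $U$ and all $x,x'\in\cX^V$,
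\[
\sum_{o\in\cO}\Bigl(|\partial_UM_o(x,x')|-\theta^{|U|}\,\sigma_UM_o(x,x')\Bigr)_+\le|U|\,2^{|U|}\,\delta .
\]
For $\delta=0$ we say \emph{$\eps$-smooth}. This means that $|\partial_UM_o|\le\theta^{|U|}\sigma_UM_o$ everywhere.
\end{definition}

Singletons are packings, and for $\delta=0$ their inequalities say exactly that $M$ is centrally $\eps$-DP. Part (a) of the next lemma is the reduction of \cite{GKMW25}, stated for a general task.

\begin{lemma}\label{lem:necessary}
\textup{(a)} If an $(\eps,\delta,G)$-TGDP protocol implements $M$, then every packing restriction of $M$ has an $(\eps,\delta)$-LDP implementation.
\textup{(b)} If every packing restriction of $M$ has an $(\eps,\delta)$-LDP implementation, then $M$ is $(\eps,\delta)$-smooth.
\end{lemma}

When $\eps$ is not small, inverting randomized response \cite{War65} will be enough.

\begin{lemma}\label{lem:large}
Every centrally $\eps$-DP mechanism is implemented by an $(n\eps+\ln(2nq))$-LDP protocol that uses only broadcasts.
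\end{lemma}

\section{Implementing Mechanisms on Trust Graphs}\label{sec:main}

\subsection{Algorithm via Random Packings}

Our building block computes a sum in a finite group. It returns the true sum with a small known probability, and a uniform element otherwise. For $T\subseteq V$ and $\lambda>0$, let
\begin{equation}\label{eq:Z}
Z_T(\lambda)=\sum_{\text{packings }I\subseteq T}\lambda^{|I|}\;\le\;\sum_{j=0}^{\rho(T)}(n\lambda)^j\;\le\;(1+n\lambda)^{\rho(T)}.
\end{equation}
The sum includes the empty packing.

\begin{theorem}\label{thm:block}
Let $T\subseteq V$ be nonempty, let $A$ be a finite abelian group, and let each $v\in T$ hold an element $a_v\in A$ determined by $x_v$. Let $\eps>0$ and $\lambda=|A|/(e^\eps-1)$. There is an $(\eps,G)$-TGDP protocol whose output distribution is the mixture of the point mass at $\sum_{v\in T}a_v$, with weight $1/Z_T(\lambda)$, and the uniform distribution on $A$.
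\end{theorem}

\begin{proof}
The users take three steps.
\begin{itemize}
\item \emph{Sampling.} In one trial, each $v\in T$ raises a flag with probability $\lambda/(1+\lambda)$ and tells its neighbors whether it did. Each $w\in V$ broadcasts whether $N[w]$ contains two or more raised flags. Independent trials are repeated until nobody reports such a conflict. Let $I$ be the set of users whose flags are raised in the last trial.
\item \emph{Sharing.} Each $v\in T$ chooses $(s_v^w)_{w\in N[v]}$ uniformly from $A^{N[v]}$ subject to $\sum_ws_v^w=a_v$, and sends $s_v^w$ to $w$.
\item \emph{Release.} Each $w\in V$ draws $z_w$ uniformly from $A$ if $N[w]\cap I\ne\emptyset$, and sets $z_w=0$ otherwise. It broadcasts $z_w+\sum_{v\in T\cap N[w]}s_v^w$. The output is the sum of these values.
\end{itemize}
A trial has no conflict exactly when the raised flags form a packing. Hence $I$ equals each packing $J\subseteq T$ with probability $\lambda^{|J|}/Z_T(\lambda)$, independently of the failed trials.

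\paragraph{Privacy Analysis.}
Inputs outside $T$ are not used, so fix $v\in T$ and all inputs other than $x_v$. Let $\mathcal R$ consist of the failed trials, the set $I\setminus\{v\}$, all shares chosen by users other than $v$, and the values $z_w$ for $w\notin N[v]$. The distribution of $\mathcal R$ does not depend on $x_v$.

The last flag of $v$ and the shares of $v$ are sent only within $N[v]$, and the broadcasts of the last trial all report no conflict. The view of $V\setminus N[v]$ is therefore a function of $\mathcal R$ and the vector $(z_w+s_v^w)_{w\in N[v]}$. Put $\zeta=\sum_{w\in N[v]}z_w$. Given $\mathcal R$ and all the $z_w$, this vector is uniform among the vectors with sum $a_v+\zeta$. So the view is a post-processing of $(\mathcal R,a_v+\zeta)$. It suffices to show that, given $\mathcal R$, the probabilities of any two values of $\zeta$ are within a factor $e^\eps$.

Suppose first that some $u\in I\setminus\{v\}$ has $N[u]\cap N[v]\ne\emptyset$. Any $w$ in this intersection draws a uniform $z_w$ that is not part of $\mathcal R$. Thus $\zeta$ is uniform.

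Otherwise both $I\setminus\{v\}$ and $I\cup\{v\}$ are packings. The values $z_w$ with $w\notin N[v]$ are drawn without reference to the flag of $v$, so $\Pr[v\in I\mid\mathcal R]=\lambda/(1+\lambda)$. If $v\in I$ then $\zeta$ is uniform, and if $v\notin I$ then $\zeta=0$. The largest ratio of two probabilities is
\[
\frac{1+\lambda/|A|}{\lambda/|A|}=1+\frac{|A|}{\lambda}=e^\eps.
\]

\paragraph{Utility Analysis.}
The output is $\sum_{v\in T}a_v+\sum_{w\in V}z_w$. If $I=\emptyset$, which has probability $1/Z_T(\lambda)$, the second sum is zero. Otherwise it is uniform.
\end{proof}

It is instructive to compare this with independent noise. Take $A=\Z_2$ and $T=V$, and call $2\Pr[\text{correct}]-1$ the advantage. Then $1+\lambda=1/\theta$, so the advantage is at least $(\theta/n)^{\rho(G)}$. Suppose instead that, in the manner of \cite{GKMW25}, each $w$ adds an independent bit with $\E(-1)^{z_w}=\theta^{y_w}$. The privacy analysis then requires $\sum_{w\in N[v]}y_w\ge1$ for all $v$, and the best resulting advantage is $\theta^{\optlp}$. On the $7$-cycle, the two exponents are $2$ and $7/3$. Emulating additional trusted parties by \cite{HM00} does not help on that graph, since every pairwise intersecting family of its closed neighborhoods already has a common vertex.

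The sampling step can take exponentially many trials even when $\rho(G)$ is small. A recursive version needs only $(n|A|/\eps)^{O(\rho(G)\log n)}$ bits in expectation when $\eps\le1$.

\begin{lemma}\label{lem:comm}
Theorem~\ref{thm:block} holds with a sampling step that uses at most $(3Z_T(\lambda))^{\lceil\log_2n\rceil}$ rounds in expectation, with at most $n$ bits sent in each round.
\end{lemma}

\subsection{Algorithm for All Mechanisms}

The next lemma turns the building block into exact implementations.

\begin{lemma}\label{lem:assemble}
Let $\mu$ be a distribution on $\cO$ and let $\eps'>0$. For each $i$ in a finite nonempty index set, take a nonempty $T_i\subseteq V$, a finite abelian group $A_i$, maps $a_{i,v}:\cX\to A_i$ for $v\in T_i$, and a number $b_i>0$. Take also functions $h_{o,i}:A_i\to\R$ with $\sum_oh_{o,i}=0$ and $|h_{o,i}|\le b_i\mu_o$. If
\begin{equation}\label{eq:budget}
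2\sum_ib_i\Bigl(1+\frac{n|A_i|}{\eps'}\Bigr)^{\rho(T_i)}\le1,
\end{equation}
then some $(\eps',G)$-TGDP protocol outputs each $o$ with probability
\[
\mu_o+\sum_ih_{o,i}\Bigl(\sum_{v\in T_i}a_{i,v}(x_v)\Bigr).
\]
\end{lemma}

\begin{proof}
Let $Z_i=Z_{T_i}\bigl(|A_i|/(e^{\eps'}-1)\bigr)$ and $\pi_i=b_iZ_i/\sum_jb_jZ_j$. By \eqref{eq:Z}, \eqref{eq:budget} and $e^{\eps'}-1\ge\eps'$, we have $\pi_i\ge2b_iZ_i$. Let $\bar h_{o,i}$ be the mean of $h_{o,i}$ over $A_i$, and put
\[
h^\sharp_{o,i}(y)=Z_i\,h_{o,i}(y)-(Z_i-1)\,\bar h_{o,i}.
\]
Then $\sum_oh^\sharp_{o,i}=0$ and $|h^\sharp_{o,i}|\le2Z_ib_i\mu_o\le\pi_i\mu_o$. Hence $o\mapsto\mu_o+h^\sharp_{o,i}(y)/\pi_i$ is a probability distribution for every $y$.

One user draws $i$ from $\pi$ and broadcasts it. The users run Theorem~\ref{thm:block} with privacy parameter $\eps'$ on the elements $a_{i,v}(x_v)$, obtaining $y$. One user then draws $o$ from the distribution above and broadcasts it.

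\paragraph{Privacy Analysis.}
The index $i$ is independent of the inputs, and the last step is a post-processing of the broadcasts. So Theorem~\ref{thm:block} gives $(\eps',G)$-TGDP.

\paragraph{Utility Analysis.}
Given $i$, the value $y$ is the true sum $s_i$ with probability $1/Z_i$ and is uniform otherwise. Hence $\E\,h^\sharp_{o,i}(y)=h_{o,i}(s_i)$. Averaging over $i$ gives the stated probability.
\end{proof}

We can now prove the converse to Lemma~\ref{lem:necessary}.

\begin{theorem}\label{thm:main}
Let $C=nq^{6n}$. For every $\eps>0$, every $\eps$-smooth mechanism is implemented by a $(C\eps,G)$-TGDP protocol. Consequently, every mechanism $M$ satisfies
\[
\epack(M)\le\eps_G(M)\le C\,\epack(M).
\]
Moreover, if $M$ is $(\eps,\delta)$-smooth and $0<\eps\le q^{-5n}$, then some $(C\eps,G)$-TGDP protocol has output within total variation distance $n4^n\delta$ of $M$ on every input.
\end{theorem}

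\begin{proof}
We begin with the last statement. Write the Hoeffding decomposition of $M_o$ as
\[
M_o(x)=\mu_o+\sum_{T\ne\emptyset}M_{o,T}(x_T).
\]
Since $\sum_oM_o=1$, the vector $\mu$ is a distribution and $\sum_oM_{o,T}=0$ for $T\neq\emptyset$.

Fix $T\ne\emptyset$ and $x$. Since $M_o\ge0$, we have $\E_{x'}M_o(x_R,x'_{-R})\le q^{|R|}\mu_o$, and hence $\E_{x'}\sigma_TM_o(x,x')\le(1+q)^n\mu_o$. Choose a packing $U\subseteq T$ of size $\rho(T)$. Apply smoothness to each of the $2^{|T|-|U|}$ terms of \eqref{eq:split}, and average over $x'$. As $r\mapsto r_+$ is increasing, subadditive and convex, we obtain
\begin{equation}\label{eq:component}
\sum_o\bigl(|M_{o,T}(x_T)|-B_T\mu_o\bigr)_+\le n2^n\delta,
\qquad\text{where }B_T=(1+q)^n\theta^{\rho(T)}.
\end{equation}

Let $c_{o,T}$ be $M_{o,T}$ clipped to the interval $[-B_T\mu_o,B_T\mu_o]$, and let
\[
h_{o,T}=c_{o,T}-\mu_o\sum_{o'}c_{o',T}.
\]
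Then $\sum_oh_{o,T}=0$ and $|h_{o,T}|\le2B_T\mu_o$. By \eqref{eq:component}, both $\sum_o|c_{o,T}-M_{o,T}|$ and $|\sum_oc_{o,T}|$ are at most $n2^n\delta$. Hence
\begin{equation}\label{eq:clip}
\sum_o|h_{o,T}-M_{o,T}|\le2n2^n\delta .
\end{equation}

We apply Lemma~\ref{lem:assemble} with $\eps'=C\eps$ and one index for each nonempty $T$. The group is $\Z_q^T$, and user $v$ contributes the vector with $x_v$ in position $v$ and zeros elsewhere. These vectors sum to $x_T$. We take $b_T=2B_T$. Observe that
\[
\theta\Bigl(1+\frac{nq^n}{\eps'}\Bigr)\le\frac\eps2+\frac{q^{-5n}}2\le q^{-5n}.
\]
Since $\rho(T)\ge1$, the left side of \eqref{eq:budget} is at most
\[
4(1+q)^n\sum_{T\ne\emptyset}q^{-5n\rho(T)}\le4(3q)^nq^{-5n}\le4\,(3/16)^n\le1 .
\]
The resulting protocol outputs $o$ with probability $\mu_o+\sum_Th_{o,T}(x_T)$. Summing \eqref{eq:clip} over $T$ bounds its total variation distance from $M$ by $n4^n\delta$.

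Taking $\delta=0$ proves the first statement for $\eps\le q^{-5n}$. For larger $\eps$, we have $n\eps+\ln(2nq)\le\bigl(n+q^{5n}\ln(2nq)\bigr)\eps\le C\eps$, so Lemma~\ref{lem:large} suffices. The inequalities for $\eps_G(M)$ now follow from Lemma~\ref{lem:necessary}.
\end{proof}

\subsection{Improved Algorithm for Aggregation}

Let $\cX=\{0,\dots,\Delta\}$. We call $M$ an \emph{aggregation mechanism} if its output distribution depends only on $\sum_vx_v$. For $\Delta=1$, these are exactly the mechanisms that treat all users symmetrically.

\begin{theorem}\label{thm:sum}
For every $\eps>0$, every $\eps$-smooth aggregation mechanism is implemented by a $(20n^3\Delta^2\eps,G)$-TGDP protocol. Consequently, $\eps_G(M)\le20n^3\Delta^2\,\epack(M)$ for every aggregation mechanism $M$.
\end{theorem}

\begin{proof}
Put $L=n\Delta$, $\rho=\rho(G)$ and $\eps'=20nL^2\eps$. If $\eps>1/(10L)$, then
\[
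n\eps+\ln(2nq)\le\bigl(n+10L\ln(4L)\bigr)\eps\le(n+14L^2)\eps\le\eps',
\]
and Lemma~\ref{lem:large} suffices. So assume that $\eps\le1/(10L)$.

Write $M_o(x)=g_o(s)$, where $s=\sum_vx_v$, and put $\mu_o=g_o(0)$. Central DP gives $g_o(s)\le e^{n\eps}\mu_o\le2\mu_o$ for all $s$. Let $D$ denote the forward difference, $Dg(s)=g(s+1)-g(s)$. For $1\le k\le\rho$ and $0\le s\le L-k$, choose a packing $U$ of size $k$ and an input $x'$ with sum $s$ and with $x'_u<\Delta$ on $U$. Let $x_u=x'_u+1$ on $U$. Then $\partial_UM_o(x,x')=D^kg_o(s)$, so smoothness gives
\begin{equation}\label{eq:diff}
|D^kg_o(s)|\le\theta^k\cdot2^k\cdot2\mu_o\le2\eps^k\mu_o.
\end{equation}

Define the remainder $r_o$ on $\{0,\dots,L\}$ by
\begin{equation}\label{eq:newton}
g_o(s)=\mu_o+\sum_{k=1}^{\rho-1}D^kg_o(0)\binom sk+r_o(s).
\end{equation}
We have $D^jr_o(0)=0$ for $j<\rho$, and $D^\rho r_o=D^\rho g_o$. Summing $\rho$ times and using \eqref{eq:diff} yields
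\[
|r_o(s)|\le2\binom s\rho\eps^\rho\mu_o\le2(L\eps)^\rho\mu_o.
\]
Also, $\sum_og_o=1$ implies that $\sum_oD^kg_o(0)=0$ for $k\ge1$ and that $\sum_or_o=0$.

Give user $v$ the \emph{tokens} $(v,1),\dots,(v,\Delta)$, and call $(v,j)$ \emph{active} if $x_v\ge j$. Exactly $s$ of the $L$ tokens are active, so $\binom sk$ counts the $k$-sets of active tokens. We apply Lemma~\ref{lem:assemble} with the group $\Z_{L+1}$ and the following indices.
\begin{itemize}
\item There is one index for each set $J$ of $k$ tokens, where $1\le k<\rho$. The set $T_J$ consists of their owners, so $\rho(T_J)\le k$. Each owner contributes its number of active tokens in $J$. We take $h_{o,J}(y)=D^kg_o(0)\,\mathbf 1[y=k]$ and $b_J=2\eps^k$.
\item There is one more index with $T=V$, for which each $v$ contributes $x_v$. We take $h_o=r_o$ and $b=2(L\eps)^\rho$.
\end{itemize}
There are at most $L^k$ sets of $k$ tokens, and $L+1\le 2L$. So the left side of \eqref{eq:budget} is at most
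\[
4\sum_{k=1}^{\rho}\Bigl(L\eps+\frac{2nL^2\eps}{\eps'}\Bigr)^k\le4\sum_{k\ge1}5^{-k}=1.
\]
By \eqref{eq:newton}, the resulting protocol implements $M$.
\end{proof}

\subsection{Lower Bound}

The dependence on the size of the instance cannot be removed from either theorem. This is so even on a graph whose packing and domination numbers are equal.

\begin{theorem}\label{thm:gap}
Let $G$ consist of two disjoint cliques of size $m\ge2$, so that $n=2m$.
\begin{enumerate}
\item[\textup{(a)}] If $q$ is a power of two, some mechanism has $\eps_G(M)/\epack(M)\ge q^{n/8-2}/(8n)$.
\item[\textup{(b)}] If $m$ is an odd prime, some aggregation mechanism with $\Delta=1$ has $\eps_G(M)/\epack(M)\ge m^{1/4}/48$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $x,y\in\cX^m$ for the inputs of the two cliques, and let $\alpha=q^{-n}$. Given a nonconstant matrix $H$ with entries $H(x,y)\in[-1,1]$, define a mechanism with outputs $o=\pm1$ by
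\[
M_o(x,y)=\frac12+\frac{o\,\alpha^2}4H(x,y).
\]
A packing $U$ has at most two users. To implement a packing restriction, apply Lemma~\ref{lem:assemble} to the edgeless graph on $U$ with uniform $\mu$, a single index, the group $\Z_q^U$ and $b=\alpha^2/2$. For $\eps'=4q^2\alpha$, the left side of \eqref{eq:budget} is at most $(\alpha+1/2)^2\le1$. Hence $\epack(M)\le4q^2\alpha$. Since $M$ is nonconstant, $\epack(M)>0$.

Now suppose that an $(\eps,G)$-TGDP protocol implements $M$, with $\eps\le1/n$. Let $\tau$ consist of the broadcasts and the messages between the cliques. Each clique sees $\tau$, so $\Pr[\tau\mid x,y]$ changes by a factor of at most $e^\eps$ when one input changes. The coins of the two cliques are independent, so this probability is a product of a function of $x$ and a function of $y$. Discarding impossible transcripts, we may write it as $w_\tau f_\tau(x)g_\tau(y)$, where $f_\tau(0)=g_\tau(0)=1$ and $\sum_\tau w_\tau=1$. The functions $f_\tau$ and $g_\tau$ take values in $[e^{-m\eps},e^{m\eps}]$, and $m\eps\le1/2$. Hence they are within $n\eps$ of $1$, and they change by at most $2\eps$ when one input changes. Computing the expected output gives
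\begin{equation}\label{eq:rank}
\frac{\alpha^2}2H(x,y)=\sum_\tau o(\tau)\,w_\tau\,f_\tau(x)\,g_\tau(y).
\end{equation}

(a) Let $H$ be a Hadamard matrix of order $Q=q^m\ge4$, and let $\Pi$ be the projection orthogonal to the constant vectors. All singular values of $H$ equal $\sqrt Q$, and $H-\Pi H\Pi$ has rank at most two. So the trace norm of $\Pi H\Pi$ is at least $(Q-2)\sqrt Q\ge Q^{3/2}/2$. On the other hand, $\|\Pi f_\tau\|_2$ and $\|\Pi g_\tau\|_2$ are at most $n\eps\sqrt Q$. Multiplying \eqref{eq:rank} by $\Pi$ on both sides and taking trace norms gives $\alpha^2Q^{3/2}/4\le n^2\eps^2Q$. Thus $\eps\ge\alpha q^{n/8}/(2n)$.

(b) Let $\chi$ be the Legendre symbol modulo $m$, and let $H(x,y)=\chi(\sum_ix_i+\sum_iy_i)$. Recall that $\sum_{s\in\Z_m}\chi(s)\chi(s+j)$ equals $m-1$ if $j\equiv0$ and equals $-1$ otherwise. In particular, the $m\times m$ matrix $(\chi(a+b))_{a,b}$ has operator norm $\sqrt m$. Restrict \eqref{eq:rank} to the inputs $x=1^a0^{m-a}$ and $y=1^b0^{m-b}$, and take a forward difference in each of $a$ and $b$. For $0\le a,b<m$, this gives
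\[
\frac{\alpha^2}2D^2\chi(a+b)=\sum_\tau o(\tau)\,w_\tau\,Df_\tau(a)\,Dg_\tau(b).
\]
Multiply by $\chi(a+b)$ and sum over $a$ and $b$. The left side becomes $\frac{\alpha^2}{2}\,m\,(-1+2+m-1)=\alpha^2m^2/2$. The right side is at most $\sqrt m\,(2\eps\sqrt m)^2$. Thus $\eps\ge\alpha m^{1/4}/3$.

Both lower bounds are below $1/n$, so they also hold without the assumption $\eps\le1/n$. Dividing them by $4q^2\alpha$ finishes the proof.
\end{proof}

\section{Implementing Mechanisms on Robust Trust Graphs}\label{sec:robust}

Let $\bt=(t_v)_{v\in V}$ be nonnegative integers. A \emph{team of $v$} is a set $N[v]\setminus B$, where $B\subseteq N(v)$ and $|B|\le t_v$. Teams of different users are counted separately, even when they are equal as sets. The number $K$ of teams satisfies $n\le K\le n^{1+\max_vt_v}$.

\begin{definition}[Robust Trust Graph DP; \cite{GKMW25}]
A protocol is \emph{$(\eps,\delta,G,\bt)$-RTGDP} if, for every $v$ and every team $S$ of $v$, the view of $V\setminus S$ is $(\eps,\delta)$-DP in $x_v$ for all values of the other inputs. A set of users is a \emph{robust packing} if its members can be assigned pairwise disjoint teams.
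\end{definition}

In this section, we define packing restrictions and smoothness using robust packings. Let $\rho^\bt(T)$ be the largest size of a robust packing inside $T$.

\begin{theorem}\label{thm:robust}
Lemma~\ref{lem:necessary} and Theorems~\ref{thm:main} and~\ref{thm:sum} hold for RTGDP, with the factors $nq^{6n}$ and $20n^3\Delta^2$ replaced by $Kq^{6n}$ and $20Kn^2\Delta^2$.
\end{theorem}

\begin{proof}
The proof of Lemma~\ref{lem:necessary} applies with disjoint teams in place of disjoint closed neighborhoods.

We modify the protocol of Theorem~\ref{thm:block}. In each trial, every $v\in T$ draws a separate flag for each of its teams and sends it only to the members of that team. A user reports a conflict if it lies in two teams with raised flags. In the release step, $z_w$ is uniform if $w$ lies in such a team, and is zero otherwise. The sharing step is unchanged.

The teams raised in the last trial form a pairwise disjoint family $I$, chosen with probability proportional to $\lambda^{|I|}$. Disjoint teams belong to distinct users, so $|I|\le\rho^\bt(T)$. The normalizing constant $Z$ is therefore at most $(1+K\lambda)^{\rho^\bt(T)}$.

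\paragraph{Privacy Analysis.}
Fix $v\in T$ and a team $S$ of $v$. Let $\mathcal R$ consist of the failed trials, the last flags of all other teams, all shares except $(s_v^w)_{w\in S}$, and the values $z_w$ for $w\notin S$. Since $v\in S$, the shares that $v$ sends outside $S$ are independent and uniform. So the distribution of $\mathcal R$ does not depend on $x_v$.

Put $\zeta=\sum_{w\in S}z_w$. The view of $V\setminus S$ is a function of $\mathcal R$ and the vector $(z_w+s_v^w)_{w\in S}$. Given $\mathcal R$ and all the $z_w$, this vector is uniform subject to having sum $a_v+\zeta-\sum_{w\in N[v]\setminus S}s_v^w$. The view is thus a post-processing of $(\mathcal R,a_v+\zeta)$. Condition on $\mathcal R$. If another raised team meets $S$, then $\zeta$ is uniform. Otherwise $\zeta$ is uniform with probability $\lambda/(1+\lambda)$ and zero with the remaining probability. As before, this gives privacy parameter $\eps$.

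\paragraph{Utility Analysis.}
The output is exact with probability $1/Z$ and uniform otherwise. Hence Lemma~\ref{lem:assemble} holds with $K$ and $\rho^\bt$ in place of $n$ and $\rho$ in \eqref{eq:budget}. Multiplying $\eps'$ by $K/n$ compensates for the change from $n$ to $K$. Singletons are robust packings, and so are subsets of robust packings. These are the only further properties of packings used in Theorems~\ref{thm:main} and~\ref{thm:sum}. Finally, the protocol of Lemma~\ref{lem:large} is RTGDP for every $\bt$.
\end{proof}

\section{Optimal Accuracy with Trust Graph DP}\label{sec:apps}

For fixed $\eps$, being $\eps$-smooth is a system of linear inequalities in the numbers $M_o(x)$. Take any loss function $\ell(x,o)$ with finitely many outputs. The least worst-case expected loss of an $\eps$-smooth mechanism is then the value $\mathrm{val}(\eps)$ of a linear program with $q^n|\cO|+1$ variables. Let $\mathrm{opt}(\eps)$ be the corresponding infimum over all $(\eps,G)$-TGDP protocols, with any number of rounds. Lemma~\ref{lem:necessary} and Theorem~\ref{thm:main} give
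\[
\mathrm{opt}(nq^{6n}\eps)\le\mathrm{val}(\eps)\le\mathrm{opt}(\eps).
\]
We now give two applications in which the answer has a closed form.

\subsection{Reproducing Central Mechanisms}

The discrete Laplace mechanism \cite{GRS12} outputs an integer $o$ with probability proportional to $\exp(-\eps|o-\sum_vx_v|/\Delta)$. Up to a constant, it is as costly to reproduce as any central mechanism.

\begin{corollary}\label{cor:central}
Let $\rho=\rho(G)$ and $0<\eps\le2^{-\rho}$. Every centrally $\eps$-DP mechanism has $\eps_G(M)\le3nq^{6n}\eps^{1/\rho}$. The discrete Laplace mechanism satisfies
\[
\tfrac12\,\eps^{1/\rho}\le\eps_G(M)\le60n^3\Delta^2\,\eps^{1/\rho}.
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:split} to a singleton inside a packing $U$. Central DP then gives
\[
|\partial_UM_o|\le\theta\,\sigma_UM_o\le(\theta^{1/\rho})^{|U|}\sigma_UM_o.
\]
Since $\theta^{1/\rho}\le\eps^{1/\rho}\le1/2$ and $\tanh(3t/2)\ge t$ on $[0,1/2]$, the mechanism is $3\eps^{1/\rho}$-smooth. Theorems~\ref{thm:main} and~\ref{thm:sum} give the upper bounds.

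For the lower bound, take a packing $U$ of size $\rho$, the inputs $x=(\Delta,\dots,\Delta)$ and $x'=0$, and the output $o=\Delta$. Put $r=e^{-\eps}$. After dividing by the common normalizing factor, we have $\sigma_UM_o\le2^\rho$ and
\[
|\partial_UM_o|=\Bigl|\sum_{j=0}^\rho(-1)^j\binom\rho jr^{|j-1|}\Bigr|=\frac{(1-r^2)-(1-r)^\rho}{r}\ge1-r\ge\frac\eps2 .
\]
By Lemma~\ref{lem:necessary}, an $(\eps',G)$-TGDP implementation must satisfy $\eps/2\le(2\theta(\eps'))^\rho\le(\eps')^\rho$.
\end{proof}

\subsection{Unbiased Estimation}

For a nonconstant statistic $f:\cX^V\to\R$, define its \emph{packing degree} as $\max\{\rho(T):f_T\not\equiv0\}$. The sum has packing degree $1$. The OR of $n$ bits has packing degree $\rho(G)$.

\begin{corollary}\label{cor:variance}
Fix $G$, $\cX$ and a nonconstant $f$ of packing degree $k$. As $\eps\to0$, the least worst-case variance of an unbiased $(\eps,G)$-TGDP estimator of $f$ is $\Theta(\eps^{-2k})$. The constants depend on $G$, $\cX$ and $f$.
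\end{corollary}

\begin{proof}
Let $\mathcal T$ be the family of nonempty $T$ with $f_T\not\equiv0$. Publicly choose $T\in\mathcal T$ uniformly. Run Theorem~\ref{thm:block} in $\Z_q^T$ with true sum $x_T$, obtaining $y$. Output $f_\emptyset+|\mathcal T|\,Z_T(\lambda)f_T(y)$. Each $f_T$ has mean zero, so this estimate is unbiased. By \eqref{eq:Z}, its magnitude is $O(\eps^{-k})$.

Conversely, by \eqref{eq:split} there are a packing $U$ of size $k$ and inputs $x,x'$ with $c=\partial_Uf(x,x')\ne0$. Let $M$ be the output distribution of an unbiased $(\eps,G)$-TGDP estimator with variance at most $s^2$. By Lemma~\ref{lem:necessary},
\[
|c|=\Bigl|\sum_oo\,\partial_UM_o(x,x')\Bigr|\le\theta^k\sum_o|o|\,\sigma_UM_o(x,x')\le\eps^k\bigl(s+\max|f|\bigr).
\]
Hence $s=\Omega(\eps^{-k})$.
\end{proof}

\section{Conclusion and Future Directions}\label{sec:conc}

On a fixed trust graph with a finite input domain, restrictions to packings determine the privacy cost of every mechanism with a public output, up to a constant factor. In the worst case this constant is exponential in $n$, and for aggregation it is polynomial. For sums of bits, the best exponent of $n$ lies between $1/4$ and $3$. We do not know whether polynomial communication suffices in Theorem~\ref{thm:block} when $\rho(G)$ is bounded, or whether the factor $K$ in the robust model can be made polynomial in $n$ for all $\bt$. Mechanisms that give each user a private output are not covered by our results.

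\appendix

\section{Missing Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:necessary}]
(a) Given a packing $U$, partition $V$ into sets $Q_u\supseteq N[u]$, one for each $u\in U$. User $u$ simulates all of $Q_u$, using the fixed inputs outside $U$. Only the broadcasts and the messages between different parts are actually sent. Each such message has an endpoint outside $Q_u$, and so outside $N[u]$. The view of $U\setminus\{u\}$ in the new protocol is therefore a function of the view of $V\setminus N[u]$ in the old one.

(b) Fix $U$, $x$ and $x'$. Take an $(\eps,\delta)$-LDP protocol for the restriction with inputs $x'$ outside $U$, and let $\tau$ be its complete transcript. For each $u\in U$, the view of $U\setminus\{u\}$ contains $\tau$. Let $p_u(\tau)$ be the probability that the coins of $u$ are consistent with $\tau$ on input $x_u$, and define $p'_u(\tau)$ likewise for $x'_u$. The function $P_\tau=\Pr[\tau\mid\cdot\,]$ is a product over users, so
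\[
\partial_UP_\tau=\prod_{u\in U}(p_u-p'_u),\qquad\sigma_UP_\tau=\prod_{u\in U}(p_u+p'_u).
\]
We may ignore transcripts with $\sigma_UP_\tau=0$. For the others, put $\theta_u=|p_u-p'_u|/(p_u+p'_u)\in[0,1]$. Replacing each $\theta_u$ in turn by $\min(\theta_u,\theta)$ shows that $\prod_u\theta_u\le\theta^{|U|}+\sum_u(\theta_u-\theta)_+$. Hence
\begin{equation}\label{eq:excess}
\bigl(|\partial_UP_\tau|-\theta^{|U|}\sigma_UP_\tau\bigr)_+\le\sum_{u\in U}(\theta_u-\theta)_+\,\sigma_UP_\tau .
\end{equation}
The term of $u$ on the right is the sum, over the $2^{|U|-1}$ choices of the other inputs in $U$, of
\[
\bigl(|P-P'|-\theta(P+P')\bigr)_+=(1-\theta)\bigl[(P-e^\eps P')_++(P'-e^\eps P)_+\bigr].
\]
Here $P$ and $P'$ are the probabilities of $\tau$ when $u$ holds $x_u$ and $x'_u$. By $(\eps,\delta)$-LDP, this quantity sums over $\tau$ to at most $2\delta$. So \eqref{eq:excess} sums over $\tau$ to at most $|U|2^{|U|}\delta$. Finally, $M_o$ is the sum of $P_\tau$ over the transcripts with output $o$. The triangle inequality and the subadditivity of $r\mapsto r_+$ complete the proof.
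\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
Let $\gamma=e^{-n\eps}/(2n)$. Each user broadcasts a value $y_v$, which is $x_v$ with probability $1-\gamma$ and is uniform in $\cX$ otherwise. The likelihood ratio is at most $q/\gamma=2nq\,e^{n\eps}$, which gives the privacy claim.

Let $E_v$ be the operator that averages a function over its $v$-th input, and define
\[
W_o=(1-\gamma)^{-n}\prod_{v\in V}(\Id-\gamma E_v)\,M_o.
\]
Since $((1-\gamma)\Id+\gamma E_v)(\Id-\gamma E_v)=(1-\gamma)\Id$, we have $\E[W_o(y)\mid x]=M_o(x)$. Also $\sum_oW_o=1$. Central DP gives $\max M_o\le e^{n\eps}M_o(y)$, and $(1+\gamma)^n-1\le2n\gamma$. Expanding the product therefore shows that
\[
(1-\gamma)^nW_o(y)\ge M_o(y)-2n\gamma\max M_o\ge0.
\]
So a user can draw $o$ with probability $W_o(y)$ and broadcast it. This implements $M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comm}]
We define a recursive sampler for nonempty sets $S\subseteq T$. If $S=\{v\}$, then $v$ draws its flag and sends it to its neighbors. Otherwise, split $S$ publicly into halves $S_1$ and $S_2$. In one attempt, the users run fresh samplers for $S_1$ and $S_2$, and then each $w$ broadcasts whether $N[w]\cap S$ contains two raised flags. If anyone reports a conflict, all flags in $S$ are discarded and a new attempt begins.

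Call the broadcasts and the discarded flags the \emph{history}, and abbreviate $Z_S=Z_S(\lambda)$. We claim that the retained flags form a packing $I\subseteq S$ with probability $\lambda^{|I|}/Z_S$, independently of the history. This is clear for singletons. In each attempt, by induction, the pair $(I_1,I_2)$ has probability $\lambda^{|I_1|+|I_2|}/(Z_{S_1}Z_{S_2})$ and is independent of the two sub-histories. Success depends only on this pair, and the final broadcasts of a successful attempt are constant. Since the attempts are independent, the claim follows. The analysis of Theorem~\ref{thm:block} now applies with the history in place of the failed trials.

An attempt succeeds with probability $Z_S/(Z_{S_1}Z_{S_2})\ge1/Z_{S_2}\ge1/Z_T$. By Wald's identity, the expected number $c(S)$ of rounds satisfies $c(S)\le Z_T\,(c(S_1)+c(S_2)+1)$, with $c=1$ on singletons. Hence $c(T)\le(3Z_T)^{\lceil\log_2n\rceil}$.
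\end{proof}

\end{document}
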